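# LEAST EMPIRICAL RISK TESTS WITHOUT A HESSIAN, UNDER SYMMETRY OR MEDIAN UNBIASEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual tests of a hypothesis $H\alpha_*=c$ about the minimizer of a convex risk rest on a quadratic approximation and need an estimate of its Hessian. We show that symmetry can take the place of the Hessian. For an arbitrary statistic of independent observations, none of which is influential, the normal score of the half-sample bootstrap p-value is asymptotically no more dispersed than a standard normal variable. Hence, if an estimator stays asymptotically median unbiased after any one observation is deleted, its 95% half-sample percentile interval has asymptotic coverage at least 0.949998. No rate, limit law or bound on the dimension is required. For a convex problem of fixed dimension, with nonsingular score covariance, a unique minimizer and a differentiable, asymptotically even risk, the minimized score statistic is asymptotically dominated by $\chi^2(\operatorname{rank}H)$. Finally, if the null model is invariant under an unknown reflection, we give a test which keeps its level for every sample size and dimension. In the regular case it can be made asymptotically equivalent to the Wald test of any smaller level.

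*Key words and phrases*: convex minimization, linear hypotheses, half-samples, Gaussian isoperimetry, waist inequality.

## 0. Introduction

Niemiro (1993) derived Lagrange multiplier, Wald and likelihood ratio tests for least empirical risk (*LER*) procedures with a convex loss. The Hessian $D$ of the risk enters his theory twice. It must exist and be nonsingular, and it must be estimated. He singled out the estimation of such nuisance parameters as an important and difficult problem. Existence is a real restriction too. For least absolute deviations (*LAD*) it fails when the error density is zero or infinite at the median, and both the rate and the limit law then change (Knight, 1998).

Can a test agree with the classical ones when $D$ exists, and remain valid when it does not? We give three positive answers, each under a form of symmetry. Theorems 1 and 2 show that the half-sample percentile method needs only median unbiasedness and the absence of influential observations, even where resampling estimates the distribution inconsistently. Theorem 3 shows that the chi-square law of the minimized score statistic survives as an inequality if the risk is asymptotically even. Theorem 4 controls the level in finite samples under reflection symmetry. By Theorem 5, all these procedures reproduce the Wald p-value in the regular case. In other cases they may be conservative.

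Resampling methods which avoid estimating $D$, such as those of Parzen, Wei and Ying (1994) and Chen *et al.* (2008), are justified through the quadratic approximation. Subsampling (Politis and Romano, 1994) needs a limit law and its rate. Confidence sets for the whole parameter are valid very generally (Chernozhukov, Hansen and Jansson, 2009; Takatsu and Kuchibhotla, 2025), but their projections lose power. Kuchibhotla, Balakrishnan and Wasserman (2024) introduced inference based on median unbiasedness alone. They need no condition on influence, but their interval does not reduce to the Wald interval. Under symmetry, Hartigan (1969, 1970) obtained exact subsample intervals for location estimators and certain linear regression estimators. Sign changes of block estimators (Canay, Romano and Shaikh, 2017) apply to general estimators, but they approach the Wald power only as the number of blocks grows. We use two blocks. Conservative behavior of the pairs bootstrap in high-dimensional regression was reported by El Karoui and Purdom (2018).

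Several ideas are borrowed. Theorem 1 is a distributional counterpart of the variance inequality of Efron and Stein (1981). In Gaussian space it follows from isoperimetry and a gradient bound of Bakry and Ledoux (1996). Our proof for arbitrary observations combines an argument of Khot *et al.* (2007) with the induction of Bobkov (1997), allowing cubic errors as De, Mossel and Neeman (2016) do. Theorem 3 rests on Gromov's waist inequality. Theorem 4 develops the tournament count of Barber *et al.* (2021), which Guan (2024) applied to linear models with exchangeable errors.

## 1. Definitions and assumptions

Let $Z_1,\dots,Z_n$ be independent random elements of a space $\mathbf Z$ and let $f(\alpha,z)$, $\alpha\in\mathbb R^d$, be a loss. Write $Q_n(\alpha)=n^{-1}\sum f(\alpha,Z_i)$ and $Q=\mathbb EQ_n$, with minimizers $\alpha_n$ and $\alpha_*$. Given a $p\times d$ matrix $H$ of rank $p$, we test

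(H) $\quad H\alpha_*=c$.

Let $\partial f$ be a measurable selection of subgradient and put $\partial Q_n(\alpha)=n^{-1}\sum\partial f(\alpha,Z_i)$, $\gamma_n=\partial Q_n(\alpha_*)$. The regular case is described by three conditions:

- (A) $f(\cdot,z)$ is convex for every $z$.
- (B) $Q$ has a positive definite second derivative $D$ at $\alpha_*$.
- (C) $\mathbb E|\partial f(\alpha,Z)|^2<\infty$ for every $\alpha$, and $V=\operatorname{Var}\partial f(\alpha_*,Z)$ is nonsingular.

Under (A–C), Theorems 1(b) and 2 of Niemiro (1993) state that, for every $M$,

$$\sup_{|\alpha-\alpha_*|\le Mn^{-1/2}}|\partial Q_n(\alpha)-\gamma_n-D(\alpha-\alpha_*)|=o_p(n^{-1/2}),\tag{1}$$

$$\alpha_n=\alpha_*-D^{-1}\gamma_n+o_p(n^{-1/2}).\tag{2}$$

The Wald statistic with known nuisance parameters is $W_n=n(H\alpha_n-c)^T\Omega^{-1}(H\alpha_n-c)$, where $\Omega=HD^{-1}VD^{-1}H^T$.

Two consequences of (B) will be used in its place. Neither says how fast $Q$ grows.

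- (B₀) $\alpha_*$ is the only minimizer of $Q$, and $Q$ is differentiable near $\alpha_*$.
- (E) $|\nabla Q(\alpha_*+x)+\nabla Q(\alpha_*-x)|=o(|\nabla Q(\alpha_*+x)|)$ as $x\to0$, $Hx=0$.

Whenever (C) is assumed, the observations are *iid* and the model is fixed. Otherwise their laws, the loss and the dimension may all depend on $n$.

Under (A), (B₀) and (C), we have $\mathbb E\partial f(\alpha,Z)=\nabla Q(\alpha)$ near $\alpha_*$, and $f(\cdot,Z)$ is almost surely differentiable at $\alpha_*$. Its Lipschitz constant on a ball is square integrable, since convexity bounds it in terms of subgradients at finitely many points. Dominated convergence gives

$$\lim_{r\to0}\ \mathbb E\sup_{|\alpha-\alpha_*|\le r}|\partial f(\alpha,Z)-\partial f(\alpha_*,Z)|^2=0.\tag{3}$$

A *half-sample* is a uniformly distributed subset $S$ of $\{1,\dots,n\}$, independent of the data. The symbols $\mathbb P^*$ and $\mathbb E^*$ refer to $S$ alone, while $\mathbb P$ refers to $S$ and the data. If the minimizers of $\sum_{i\in S}f(\cdot,Z_i)$ form a nonempty bounded convex set, let $\alpha_S$ be its centroid and put

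$$\tau(S)=H\alpha_S-c.$$

Otherwise put $\tau(S)=0$. Our finite sample assumption is the following.

- (R) There are a measurable involution $\sigma$ of $\mathbf Z$ and an affine involution $J$ of $\mathbb R^d$ such that $\sigma Z_i$ has the law of $Z_i$ for each $i$, the difference $f(J\alpha,\sigma z)-f(\alpha,z)$ is free of $\alpha$, and $HJ\alpha-c=-(H\alpha-c)$.

The statistician does not need to know $\sigma$ or $J$, which usually depend on nuisance parameters. If $Q$ has a unique minimizer, (R) implies (H). Centroids are affine equivariant, so (R) also implies that

$$\tau(S)\text{ changes sign when }\sigma\text{ is applied to all }Z_i,\ i\in S.\tag{4}$$

## 2. Asymptotic inequalities

In this section $p=1$. Except in Proposition 2, $\tau(S)$ may be *any* real statistic of $(Z_i)_{i\in S}$. Put

$$\pi_n=\mathbb P^*(\tau(S)\le0),\qquad \pi_n'=\mathbb P^*(\tau(S)\ge0).$$

The *percentile test* of nominal level $\varepsilon$ rejects if $\min(\pi_n,\pi_n')\le\varepsilon/2$. Inverting it gives the interval between the $\varepsilon/2$ and $1-\varepsilon/2$ quantiles of the half-sample estimates. Let

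$$\delta_i=\pi_n-\mathbb P^*(\tau(S\setminus\{i\})\le0)$$

be the change in $\pi_n$ caused by discarding $Z_i$. We assume that single observations are negligible:

(N) $\quad\max_i|\delta_i|\to_p0$.

Let $\Phi$ be the distribution function of a standard normal variable $N$.

**THEOREM 1.** *Assume* (N). *If $F$ is the limit distribution function of a subsequence of $\pi_n$, then*

$$\theta(u)=\Phi^{-1}(F(u))-\Phi^{-1}(u)$$

*is a nondecreasing function from $(0,1)$ to $[-\infty,\infty]$.*

Thus $\Phi^{-1}(\pi_n)$ behaves like a 1-Lipschitz function of $N$, unless it escapes to infinity. We prove this in the Appendix. It follows that correct centering is all the percentile test needs.

**THEOREM 2.** *Assume* (N).

(a) *If $\limsup\mathbb P(\pi_n<1/2)\le1/2$, then $\limsup\mathbb P(\pi_n\le u)\le u$ for every $u<1/2$. In particular, if* (4) *holds for a map $\sigma$ which preserves the law of each $Z_i$, the percentile test has asymptotic level at most $\varepsilon$.*

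(b) *If $\limsup|\mathbb P(\tau(S)\le0)-1/2|\le\Delta$ and $\Delta+\varepsilon/2\le1/8$, then*

$$\limsup\mathbb P(\text{the percentile test rejects})\le\varepsilon+5(\Delta+\varepsilon^2/4)^2.$$

For $\Delta=0$ and $\varepsilon=0.05$ the last bound is below $0.050002$.

*Proof.* It is enough to consider subsequences along which $\pi_n\to_d\pi$, with distribution function $F$.

(a) For $u<v<1/2$ we have $F(v)\le1/2$, so $\theta(u)\le\theta(v)\le-\Phi^{-1}(v)$. Letting $v\uparrow1/2$ gives $F(u)\le u$. Under (4), $\pi_n$ and $\pi_n'$ have the same law. Since $\pi_n+\pi_n'\ge1$, we get $\mathbb P(\pi_n<1/2)\le1/2$.

(b) Put $u=\varepsilon/2$ and $z=\Phi^{-1}(1-u)$. The upper limit is at most $\mathbb P(\pi\le u)+\mathbb P(\pi\ge1-u)$. If neither term exceeds $u$, we are done. The conclusion of Theorem 1 is preserved when $\pi$ is replaced by $1-\pi$, so we may suppose that $t=\theta(u)>0$. For $v\ge u$,

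$$F(v)\ge F_t(v):=\Phi(\Phi^{-1}(v)+t).$$

Now $F_t$ is the distribution function of $\Phi(N-t)$, so $\int_0^1F_t=\Phi(t/\sqrt2)$. Hence

$$\tfrac12+\Delta\ge1-\mathbb E\pi=\int_0^1F\ge\Phi(t/\sqrt2)-uF_t(u).$$

This gives first $\Phi(t/\sqrt2)\le5/8$. In that range concavity yields $\Phi(t/\sqrt2)\ge1/2+0.277t$. Also $F_t(u)\le u+0.4t$ and $u\le1/8$. Therefore $0.227t\le\Delta+u^2$. The two tails together have probability at most

$$\Phi(-z+t)+\Phi(-z-t)\le2u+t^2\sup|\Phi''|\le2u+0.242t^2,$$

and $0.242/0.227^2<5$. ∎

Both hypotheses of part (b) can be checked on the estimator itself, without any resampling theory.

**PROPOSITION 1.** *Suppose that $\mathbb P(\tau(S')\le0)\to1/2$ whenever $S'$ is obtained from $S$ by deleting at most one index, chosen by an arbitrary rule based on $(Z_i)_{i\in S}$. Then* (N) *holds and Theorem 2*(b) *applies with $\Delta=0$.*

*Proof.* By the definition of $\delta_i$,

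$$\mathbb E\max_i|\delta_i|\le\mathbb P\big(\text{some single deletion changes }\mathbf 1\{\tau(S)\le0\}\big).\tag{5}$$

The right-hand side is the difference between the values of $\mathbb P(\tau(S')\le0)$ for the rules which minimize and maximize $\tau(S')$. ∎

In a fixed *iid* model it suffices to check this condition with the full sample in place of $S$, because $|S|\to_p\infty$. The convexity argument does so in nonregular *LER* problems.

**PROPOSITION 2.** *Assume* (A), (B₀), (C) *and* (H). *Suppose that for some $a_n\to\infty$ and every $x$,*

$$n^{1/2}a_n\big(Q(\alpha_*+x/a_n)-Q(\alpha_*)\big)\to q(x),$$

*where $q$ is finite, even, differentiable, strictly convex and superlinear. Then the condition of Proposition 1 holds.*

*Proof.* By (3) and Chebyshev's inequality, for each $x$,

$$n^{-1/2}a_n\sum_i\big(f(\alpha_*+x/a_n,Z_i)-f(\alpha_*,Z_i)\big)=q(x)+n^{1/2}\gamma_n^Tx+o_p(1).$$

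The largest summand is $o_p(1)$, since the local Lipschitz constant of $f$ is square integrable. So the same expansion holds after any one deletion. The processes are convex, and their minimizers converge in law to $\nabla q^*(G)$, where $q^*$ is the conjugate of $q$ and $G\sim\mathrm N(0,V)$. The map $\nabla q^*$ is odd. Moreover, $q^*$ is strictly convex, so $H\nabla q^*$ has at most one zero on each line parallel to $H^T$. Thus $H\nabla q^*(G)$ is symmetric and has no atom at $0$. ∎

The test uses neither $a_n$ nor $q$. The next result shows that it can be exact at all levels only if a linear representation is present.

**PROPOSITION 3.** *If* (N) *holds and $\pi_n$ is asymptotically uniform, then $\Phi^{-1}(\pi_n)=\sum_i\ell_{ni}(Z_i)+o_p(1)$ for some functions $\ell_{ni}$.*

This is also proved in the Appendix. Note that half-sampling is essential in Theorem 2. For the mean of the distinct values of a normal sample, resampling with replacement reproduces only the fraction $1/(e-1)$ of the true variance.

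## 3. Linear hypotheses

Let $p$ now be arbitrary. The matrix $D$ can be eliminated from the score test by minimization:

$$R_n^\circ=n\inf_{H\alpha=c}\partial Q_n(\alpha)^T\widehat V^{-1}\partial Q_n(\alpha).$$

Here $\widehat V\to_pV$. By (3), the sample covariance of $\partial f(\alpha_n,Z_i)$ will do. Such statistics are well known in regular problems (Basawa and Koul, 1988). Without regularity, substituting $\alpha=\alpha_*$ gives only the bound $\chi^2(d)$. Andrews and Mikusheva (2016) improve bounds of this kind under restrictions on curvature, and Namkoong (2026) treats profile statistics under directional differentiability. We need no curvature bound and no limit law.

**THEOREM 3.** *Under* (A), (B₀), (C), (E) *and* (H), *for every $t>0$,*

$$\limsup\mathbb P(R_n^\circ>t)\le\mathbb P(\chi^2(p)>t).$$

The proof is in the Appendix. It bounds $R_n^\circ$ by the squared distance from a normal vector to the image of the null subspace under $n^{1/2}\nabla Q$. Under (B) this surface becomes flat. Under (E) it may stay rough, but it is nearly the zero set of an odd map. Among such sets, subspaces have the smallest neighborhoods.

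## 4. Finite samples

Let $G_S$ be any nonnegative definite $p\times p$ matrix computed from $(Z_i)_{i\in S}$. For each split of the sample into $S$ and $S^c$ put

$$W_\pm(S)=\frac n4\big(\tau(S)\pm\tau(S^c)\big)^TG_S\big(\tau(S)\pm\tau(S^c)\big).$$

Our first p-value is the fraction of splits whose two halves disagree about the direction of the departure from (H):

$$\lambda_n=\mathbb P^*(W_+\le W_-)=\mathbb P^*\big(\tau(S)^TG_S\,\tau(S^c)\le0\big).$$

For the second, fix $0<\varepsilon'<\varepsilon<1$ and put $\eta=(\varepsilon-\varepsilon')^2/(2\varepsilon)$. Let $m$ be the largest number with $\mathbb P^*(W_+<m)\le\eta$, and set

$$\mu_n=\mathbb P^*(W_-\ge m).$$

**THEOREM 4.** *Assume* (R). *For all $n$, $d$, $p$ and every choice of $G_S$:*

(a) *$\mathbb P(\lambda_n\le u)\le2u$ for all $u>0$, and if $p=1$ the same is true of $\pi_n$ and $\pi_n'$;*

(b) *$\mathbb P(\mu_n\le\varepsilon')\le\varepsilon$.*

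No moments are required, and the quality of $G_S$ has no effect on these bounds.

*Proof.* For $K\subset\{1,\dots,n\}$, let $\sigma_K$ apply $\sigma$ to the observations with indices in $K$. These maps preserve the law of the sample. It is therefore enough to fix data $z$ and bound the proportion $a$ of sets $K$ for which the event in question occurs at $\sigma_Kz$. Call this family of sets $\mathcal K$.

Let $k(K,K')$ be the value of $W_+(S)$ at the data $\sigma_Kz$, where $S=(K\triangle K')^c$. Passing from $\sigma_Kz$ to $\sigma_{K'}z$ leaves $\tau(S)$ and $G_S$ unchanged. By (4), it reverses $\tau(S^c)$. Consequently,

$$\text{the value of }W_-(S)\text{ at }\sigma_Kz\text{ is }k(K',K).\tag{6}$$

From now on let $K$ and $K'$ be independent and uniform, with law denoted by $\Pr$. Given $K$, the set $S$ is a half-sample.

(a) By symmetry and (6),

$$a^2/2\le\Pr\big(K,K'\in\mathcal K,\ k(K,K')\le k(K',K)\big)\le au.$$

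For $\pi_n$, take instead for $k(K,K')$ the value of $\tau(K\triangle K')$ at $\sigma_Kz$. It is antisymmetric by (4), and the same count applies. For $\pi_n'$ change its sign.

(b) Suppose $a>\varepsilon'$, and let $m(K)$ be the value of $m$ at $\sigma_Kz$. Define

$$r(K)=\Pr\big(K'\in\mathcal K,\ m(K')\ge m(K)\mid K\big),$$

$$e(K)=\Pr\big(K'\in\mathcal K,\ k(K',K)<m(K')\mid K\big).$$

If $m(K')\ge m(K)$, then either $k(K',K)\ge m(K)$ or $k(K',K)<m(K')$. By (6), it follows that $r(K)\le\varepsilon'+e(K)$ for $K\in\mathcal K$. By the definition of $m(K')$, the mean of $e(K)$ is at most $\eta a$. Arrange $\mathcal K$ in decreasing order of $m$. Its $j$th member has $r\ge j2^{-n}$, so

$$\eta a\ge2^{-n}\sum_{K\in\mathcal K}(r(K)-\varepsilon')^+\ge\int_0^a(x-\varepsilon')^+dx=\tfrac12(a-\varepsilon')^2.$$

The function $(a-\varepsilon')^2/(2a)$ increases for $a>\varepsilon'$ and equals $\eta$ at $a=\varepsilon$. Hence $a\le\varepsilon$. ∎

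Part (a) also holds with $M$ random splits, if the p-value is computed as $(1+\text{count})/(M+1)$. To see this, apply the same count to $M+1$ independent sets $K$.

The test in (b) detects alternatives at the rate of the estimator, whatever that rate is. Indeed, let $G_S=I$ and suppose $\mathbb P(|\tau(S)-b|>r)\le\beta$ for some vector $b$ with $|b|>2r$. If both halves are within $r$ of $b$, then $W_+>nr^2\ge W_-$. By Markov's inequality the power is at least $1-2\beta/\min(\eta,\varepsilon')$.

For general statistics satisfying (4), the factor 2 in the bound for $\pi_n$ is sharp. Let the $Z_i$ be fair signs and fix $j$. If $\min S\le j$, put $\tau(S)=Z_{\min S}$. For other nonempty $S$, let $\tau(S)$ be the product of the $Z_i$, $i\in S$, with the last factor omitted when $|S|$ is even. On the event $Z_1=\dots=Z_j=1$, of probability $2^{-j}$, we have $\pi_n\to_p2^{-j-1}$. The same example shows that (N) cannot be removed from Theorem 2.

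It remains to compare our procedures with the classical ones. No symmetry is needed here.

**THEOREM 5.** *Assume* (A–C), *and let $c=c_n$ satisfy $H\alpha_*-c_n=O(n^{-1/2})$. Let $w_n$ be the $\chi^2(p)$ tail probability at $W_n$.*

(a) *$R_n^\circ=W_n+o_p(1)$.*

(b) *If $p=1$, then $2\min(\pi_n,\pi_n')=w_n+o_p(1)$.*

(c) *If $G_S$ converges in probability to a positive multiple of $\Omega^{-1}$, then $\lambda_n$ and $\mu_n$ both equal $w_n+o_p(1)$. For $p=1$ one may take $G_S=1$.*

*Proof.* (a) By (1) and monotonicity of subgradients, outside the ball $|\alpha-\alpha_*|\le Mn^{-1/2}$ we have $n^{1/2}|\partial Q_n(\alpha)|\ge M\lambda_{\min}(D)-n^{1/2}|\gamma_n|-o_p(1)$. For large $M$ the infimum may thus be restricted to this ball, with probability close to one. There $\partial Q_n(\alpha)=D(\alpha-\alpha_n)+o_p(n^{-1/2})$, by (1) and (2). The minimum of $n(\alpha-\alpha_n)^TDV^{-1}D(\alpha-\alpha_n)$ subject to $H\alpha=c$ is $W_n$.

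(b), (c) Let $e_i=1$ for $i\in S$ and $e_i=-1$ otherwise, and put

$$\zeta=-HD^{-1}n^{-1/2}\sum_ie_i\,\partial f(\alpha_*,Z_i).$$

Applying (2) to the two halves and to the whole sample, we get

$$n^{1/2}\tau(S)=n^{1/2}(H\alpha_n-c)+\zeta+o_p(1),\qquad n^{1/2}\tau(S^c)=n^{1/2}(H\alpha_n-c)-\zeta+o_p(1).$$

By Lindeberg's theorem the conditional law of $\zeta$ tends to $\mathrm N(0,\Omega)$. This gives (b). Up to a common constant factor, $W_+=W_n+o_p(1)$ and the conditional law of $W_-$ tends to $\chi^2(p)$. Then also $m=W_n+o_p(1)$, and (c) follows. ∎

## 5. Examples

**EXAMPLE 1 (One-way classification).** Let $f(\alpha,k,y)=|y-\alpha^k|-|y|$ and test equality of the class medians. Suppose the class distributions are symmetric about a common point, but otherwise arbitrary and possibly different. Reflection about that point gives (R).

Condition (E) cannot be omitted from Theorem 3. Take two equally likely classes. Near $0$, let $F_1(x)-1/2$ equal $x$ for $x<0$ and $x^2$ for $x>0$, and let the second class be the mirror image of the first. By Donsker's theorem, $R_n^\circ$ tends in law to the squared distance from a standard normal vector in the plane to the union of two perpendicular half-lines from the origin. It exceeds $z^2$ with limiting probability $\Phi(-z)^2+\Phi(-z)+e^{-z^2/2}/4$. For $z=1.96$ this is $0.062$.

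**EXAMPLE 2 (Location).** For the spatial median, or the marginal medians, of a centrally symmetric distribution, (H) implies (R).

Section 2 also covers nonconvex losses. Chernoff's estimator of the mode corresponds to $f(\alpha,z)=-\mathbf 1\{|z-\alpha|\le1\}$. Under the conditions of Kim and Pollard (1990), all sequences minimizing $Q_n$ up to $o_p(n^{-2/3})$ have the same symmetric continuous limit law at rate $n^{1/3}$. Deleting one observation produces such a sequence, so Proposition 1 applies. The bootstrap distribution is known to be inconsistent in cube root problems (Léger and MacGibbon, 2006).

**EXAMPLE 3 (Regression).** Let $Y_i=\alpha_*^TX_i+U_i$ and $f(\alpha,x,y)=\rho(y-\alpha^Tx)-\rho(y)$, with $\rho$ convex. Assume (H) and put $J\alpha=2\alpha_*-\alpha$.

• *Symmetric errors or design.* If $\rho$ is even and $U_i$ is symmetric given $X_i$, then (R) holds with $\sigma(x,y)=(x,2\alpha_*^Tx-y)$. The design may be fixed and the errors heteroscedastic. If instead $X_i$ is symmetric and independent of $U_i$, then (R) holds for all $\rho$ and all error laws, with $\sigma(x,y)=(-x,y-2\alpha_*^Tx)$.

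• *LAD without a Hessian.* Let $X$ be bounded, with $\mathbb EXX^T$ nonsingular. Let $U$ be independent of $X$, with a continuous distribution function satisfying $F_U(x)-1/2\sim b\operatorname{sign}(x)|x|^\kappa$ at $0$, for unknown $b,\kappa>0$. Then (B₀), (C) and (E) hold, although (B) fails unless $\kappa=1$. Proposition 2 applies with $a_n=n^{1/(2\kappa)}$ and $q(x)$ proportional to $\mathbb E|x^TX|^{1+\kappa}$.

• *Dimension proportional to $n$.* Let $X_i\sim\mathrm N(0,I_d)$ and $\limsup d/n<1/2$. Let the errors be *iid* and independent of the design, with a fixed nondegenerate law having three moments. Suppose $\rho''$ lies between two positive constants. We verify (N).

Put $v=\alpha_S-\alpha_*$ and $v_i=\alpha_{S\setminus\{i\}}-\alpha_*$. With probability tending to one, all singular values of the design matrices involved are of order $n^{1/2}$. Evaluating the gradient at $\alpha_*$ gives $1/|v|=O_p((n/d)^{1/2})$ and $\max|v_i|=O_p(1)$. Evaluating it at $\alpha_*+v_i$ gives

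$$|v-v_i|\le Cn^{-1}|X_i|\,|\rho'(U_i-X_i^Tv_i)|.$$

Since $X_i$ is independent of $v_i$, we get $\max|v-v_i|/|v|=O_p(n^{-1/6}\log^{1/2}n)$. The joint law of $v$ and the $v_i$ is rotation invariant, so $H$ may be replaced by an independent normal vector. Hence $\max|H(v-v_i)|/|Hv|\to_p0$, and (5) gives (N). By Theorem 2(a), the percentile test is asymptotically valid at its nominal level.

**EXAMPLE 4 (Discrimination).** Consider the perceptron loss $(1-y\alpha^Tx)^+$, where $y=\pm1$ and $x=(1,x',x'')$. We test whether the coefficients of $x''$ vanish. Suppose

$$X''=b+BX'+U,$$

where $U$ is symmetric given $(X',Y)$, and $b$, $B$ are unknown. This holds for two elliptically contoured classes with proportional scatter matrices when $x''$ does not appear in Fisher's discriminant function. Replacing $U$ by $-U$ is a linear involution $x\mapsto Lx$, and (R) holds with $J=L^T$. Theorem 4 thus provides a finite sample test of redundancy for the perceptron criterion, with any number of features.

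## Appendix

Put $\mathcal I=\Phi'\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$. This function is concave, $\mathcal I''=-1/\mathcal I$ and $(\Phi^{-1})'=1/\mathcal I$. Write $\delta=(\delta_1,\dots,\delta_n)$ and $\bar\delta=\max|\delta_i|$.

**LEMMA 1.** $|\delta|\le\mathcal I(\pi_n)+\bar\delta^{1/2}$.

*Proof.* Fix the data and let $h=\mathbf 1\{\tau(S)\le0\}$. With the signs $e_i$ from the proof of Theorem 5, $\delta_i=\mathbb E^*(e_ih)$. Assume $\delta\neq0$ and put $L=\sum\delta_ie_i/|\delta|$, so that $|\delta|=\mathbb E^*(hL)$.

The Wasserstein distance between a standardized sum of independent centered variables and $N$ is at most the sum of the third absolute moments (Goldstein, 2010). We can therefore couple $L$ with $N$ so that $\mathbb E^*|L-N|\le\bar\delta/|\delta|$. Among variables $h\in[0,1]$ with mean $\pi_n$, the expectation of $hN$ is largest for the indicator of an upper tail of $N$, when it equals $\mathcal I(\pi_n)$. Thus $|\delta|\le\mathcal I(\pi_n)+\bar\delta/|\delta|$. This proves the lemma if $|\delta|>\bar\delta^{1/2}$, and the other case is trivial. ∎

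**LEMMA 2.** *For each $\beta\in(0,1/2)$ there is a constant $C$ with the following property. Let $\xi,\xi_1,\dots,\xi_n$ be functions of $Z_1,\dots,Z_n$ with values in $[\beta,1-\beta]$, where $\xi_i$ does not depend on $Z_i$. Then, with $\Psi(x)=|x|+Cx^2$,*

$$\mathcal I(\mathbb E\xi)\le\mathbb E\Big(\mathcal I(\xi)^2+\sum_i\Psi(\xi-\xi_i)^2\Big)^{1/2}.$$

*Proof.* Let $a,a+x\in[\beta,1-\beta]$ and $l=\mathcal I(a)+\mathcal I'(a)x$. Uniformly in this range,

$$l-\mathcal I(a+x)=\frac{x^2}{2\mathcal I(a)}+O(|x|^3),\qquad l+\mathcal I(a+x)=2\mathcal I(a)+O(|x|).$$

Multiplying, we get $l^2\le\mathcal I(a+x)^2+\Psi(x)^2$ for a suitable $C$. Hence, for every constant $a\in[\beta,1-\beta]$, by concavity,

$$\mathbb E\big(\mathcal I(\xi)^2+\Psi(\xi-a)^2\big)^{1/2}\ge\mathcal I(a)+\mathcal I'(a)(\mathbb E\xi-a)\ge\mathcal I(\mathbb E\xi).\tag{7}$$

Let a superscript $k$ denote conditional expectation given $Z_1,\dots,Z_k$, and put

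$$B_k=\mathbb E\Big(\mathcal I(\xi^k)^2+\sum_{i\le k}\Psi(\xi^k-\xi_i^k)^2\Big)^{1/2}.$$

Condition on $Z_1,\dots,Z_{k-1}$. Then $\xi_k^k$ is constant. The integrand is the euclidean norm of the vector with components $(\mathcal I(\xi^k)^2+\Psi(\xi^k-\xi_k^k)^2)^{1/2}$ and $\Psi(\xi^k-\xi_i^k)$, $i<k$. Its mean is at least the norm of the vector of means. By (7), the first mean is at least $\mathcal I(\xi^{k-1})$. By convexity of $\Psi$, the others are at least $\Psi(\xi^{k-1}-\xi_i^{k-1})$. So $B_{k-1}\le B_k$, and $B_0\le B_n$ is the assertion. ∎

*Proof of Theorem 1.* Let $\pi_n\to_d\pi$ along the subsequence. Take a smooth $g:[0,1]\to[\beta,1-\beta]$ and put $\xi=g(\pi_n)$, $\xi_i=g(\pi_n-\delta_i)$. By definition, $\pi_n-\delta_i$ does not depend on $Z_i$. Taylor's formula gives $\Psi(\xi-\xi_i)\le|g'(\pi_n)||\delta_i|+C'\delta_i^2$. By Lemma 1,

$$\Big(\sum_i\Psi(\xi-\xi_i)^2\Big)^{1/2}\le|g'(\pi_n)|\,\mathcal I(\pi_n)+C''\bar\delta^{1/2},\tag{8}$$

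with constants depending only on $g$ and $\beta$. Apply Lemma 2 and use (N) to pass to the limit:

$$\mathcal I(\mathbb Eg(\pi))\le\mathbb E\,\mathcal I(g(\pi))+\mathbb E|g'(\pi)|\,\mathcal I(\pi).$$

Letting $\beta\to0$, we extend this to all smooth $g$ with values in $[0,1]$.

Let $F$ be differentiable at $u\in(0,1)$. Choose $g$ equal to $1$ on $[0,u]$ and to $0$ on $[u+t,1]$, with $|g'|\le(1+t)/t$. As $t\downarrow0$ we obtain

$$\mathcal I(F(u))\le\mathcal I(u)F'(u).$$

The increment of a nondecreasing function is at least the integral of its derivative. Thus, if $u<v$, $F(u)>0$ and $F(v)<1$,

$$\Phi^{-1}(F(v))-\Phi^{-1}(F(u))\ge\int_u^v\frac{F'}{\mathcal I(F)}\ge\int_u^v\frac1{\mathcal I}=\Phi^{-1}(v)-\Phi^{-1}(u).$$

If $F(u)=0$ or $F(v)=1$, there is nothing to prove. ∎

*Proof of Proposition 3.* Let $h$ be smooth, with $|h'|\le1$, equal to the identity on $[-M,M]$ and constant near each of $\pm\infty$. Put $g=h\circ\Phi^{-1}$ and define $\xi$, $\xi_i$ as above. Since $|g'|\mathcal I\le1$, the argument for (8) gives $\sum\mathbb E(\xi-\xi_i)^2\le1+o(1)$.

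Let $s_k$ be the variance of the part of order $k$ in the Hoeffding decomposition of $\xi$. Then

$$\sum_kks_k=\sum_i\mathbb E\operatorname{Var}(\xi\mid Z_j,\ j\ne i)\le1+o(1),\qquad\sum_ks_k\to\operatorname{Var}h(N).$$

Hence $\limsup\sum_{k\ge2}s_k\le1-\operatorname{Var}h(N)$. Now let $M\to\infty$ slowly enough. ∎

For Theorem 3 we use the waist inequality of Gromov (2003), in its form for odd maps (Akopyan, Hubard and Karasev, 2019):

*Let $\psi$ be an odd continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^p$, $p<d$. Every angular neighborhood of $\psi^{-1}(0)$ has at least the measure of the neighborhood, of the same radius, of a great subsphere of codimension $p$.*

We transfer it to the normal law; compare Akopyan and Karasev (2020).

**LEMMA 3.** *Let $\psi$ be an odd continuous map from the ball $\{|v|<R\}$ in $\mathbb R^d$ to $\mathbb R^p$, $p<d$, and let $G\sim\mathrm N(0,I_d)$. For $t>0$,*

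$$\mathbb P\big(\operatorname{dist}(G,\psi^{-1}(0))>t,\ |G|<R\big)\le\mathbb P(\chi^2(p)>t^2).$$

*Proof.* Condition on $|G|=s$. Since $\psi(0)=0$, only $t<s<R$ matters. Apply the waist inequality on the sphere of radius $(s^2-t^2)^{1/2}$, with the angle $\arcsin(t/s)$. If $G$ is within this angle of a zero on that sphere, it is within distance $t$ of that zero. For a great subsphere, the same angular condition says exactly that $G$ is within distance $t$ of a subspace of codimension $p$. Integrate over $s$. ∎

*Proof of Theorem 3.* For $p=d$ this is the central limit theorem, so let $p<d$. After an affine change of parameter, $\alpha_*=0$ and $V=I$. Let $P$ be the orthogonal projection onto $\ker H$. Let $B$ be a closed ball in $\ker H$, centered at $0$, of radius $b$ so small that $Q$ is differentiable near $B$. Put

$$Q_0(x)=\tfrac12(Q(x)+Q(-x)),\qquad\mathcal M=\nabla Q_0(B).$$

On $B$ the map $\nabla Q_0$ is odd and continuous, and it vanishes only at $0$.

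Let $r>0$ be the minimum of $(Q_0(x)-Q_0(0))/b$ over the relative boundary of $B$. For $|v|<r$, the function $Q_0(x)+|x|^2/(2n)-v^Tx$ has a unique minimizer $x(v)$ on $B$. It lies in the relative interior and is odd and continuous in $v$. It satisfies $P(v-\nabla Q_0(x(v)))=x(v)/n$. The map

$$\psi(v)=(I-P)\big(v-\nabla Q_0(x(v))\big)$$

is odd and continuous, takes values in a space of dimension $p$, and has all its zeros within $b/n$ of $\mathcal M$. Rescaling by $n^{1/2}$ and using Lemma 3, we get for every $t>0$

$$\limsup\mathbb P\big(\operatorname{dist}(G,n^{1/2}\mathcal M)>t\big)\le\mathbb P(\chi^2(p)>t^2).\tag{9}$$

Distance functions are 1-Lipschitz and the bound is continuous in $t$. By the central limit theorem, (9) therefore remains true with $-n^{1/2}\gamma_n$ in place of $G$.

Fix $R,\beta>0$. Choose nonrandom points $x_{nj}\in B$ such that the vectors $n^{1/2}\nabla Q_0(x_{nj})$ form a $\beta$-net of $n^{1/2}\mathcal M\cap\{|v|\le R\}$. Their number can be bounded independently of $n$. Since $\nabla Q_0(x_{nj})\to0$, compactness gives $\max_j|x_{nj}|\to0$. By (E), $n^{1/2}(\nabla Q-\nabla Q_0)(x_{nj})\to0$. By (3) and Chebyshev's inequality,

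$$\max_jn^{1/2}|\partial Q_n(x_{nj})-\gamma_n-\nabla Q_0(x_{nj})|\to_p0.$$

If $n^{1/2}|\gamma_n|\le R/2$, a point of $n^{1/2}\mathcal M$ nearest to $-n^{1/2}\gamma_n$ has norm at most $R$, because $0\in\mathcal M$. On this event, substituting the points $x_{nj}$ in the definition of $R_n^\circ$ gives

$$(R_n^\circ)^{1/2}\le\operatorname{dist}(-n^{1/2}\gamma_n,n^{1/2}\mathcal M)+\beta+o_p(1).$$

Combine this with (9), then let $R\to\infty$ and $\beta\to0$. ∎

## References

A. Akopyan, A. Hubard and R. Karasev (2019), *Lower and upper bounds for the waists of different spaces*, Topol. Methods Nonlinear Anal. 53, 457–490.

A. Akopyan and R. Karasev (2020), *Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures*, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2256, Springer.

I. Andrews and A. Mikusheva (2016), *A geometric approach to nonlinear econometric models*, Econometrica 84, 1249–1264.

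D. Bakry and M. Ledoux (1996), *Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator*, Invent. Math. 123, 259–281.

R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani (2021), *Predictive inference with the jackknife+*, Ann. Statist. 49, 486–507.

I. V. Basawa and H. L. Koul (1988), *Large-sample statistics based on quadratic dispersion*, Internat. Statist. Rev. 56, 199–219.

S. G. Bobkov (1997), *An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space*, Ann. Probab. 25, 206–214.

I. A. Canay, J. P. Romano and A. M. Shaikh (2017), *Randomization tests under an approximate symmetry assumption*, Econometrica 85, 1013–1030.

K. Chen, Z. Ying, H. Zhang and L. Zhao (2008), *Analysis of least absolute deviation*, Biometrika 95, 107–122.

V. Chernozhukov, C. Hansen and M. Jansson (2009), *Finite sample inference for quantile regression models*, J. Econometrics 152, 93–103.

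A. De, E. Mossel and J. Neeman (2016), *Majority is stablest: discrete and SoS*, Theory Comput. 12.

B. Efron and C. Stein (1981), *The jackknife estimate of variance*, Ann. Statist. 9, 586–596.

N. El Karoui and E. Purdom (2018), *Can we trust the bootstrap in high-dimensions? The case of linear models*, J. Mach. Learn. Res. 19.

L. Goldstein (2010), *Bounds on the constant in the mean central limit theorem*, Ann. Probab. 38, 1672–1689.

M. Gromov (2003), *Isoperimetry of waists and concentration of maps*, Geom. Funct. Anal. 13, 178–215.

L. Guan (2024), *A conformal test of linear models via permutation-augmented regressions*, Ann. Statist. 52.

J. A. Hartigan (1969), *Using subsample values as typical values*, J. Amer. Statist. Assoc. 64, 1303–1317.

J. A. Hartigan (1970), *Exact confidence intervals in regression problems with independent symmetric errors*, Ann. Math. Statist. 41, 1992–1998.

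S. Khot, G. Kindler, E. Mossel and R. O'Donnell (2007), *Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?*, SIAM J. Comput. 37, 319–357.

J. Kim and D. Pollard (1990), *Cube root asymptotics*, Ann. Statist. 18, 191–219.

K. Knight (1998), *Limiting distributions for $L_1$ regression estimators under general conditions*, Ann. Statist. 26, 755–770.

A. K. Kuchibhotla, S. Balakrishnan and L. Wasserman (2024), *The HulC: confidence regions from convex hulls*, J. Roy. Statist. Soc. B 86, 586–622.

C. Léger and B. MacGibbon (2006), *On the bootstrap in cube root asymptotics*, Canad. J. Statist. 34, 29–44.

H. Namkoong (2026), *Empirical likelihood for directionally differentiable functionals*, arXiv:2603.27743.

W. Niemiro (1993), *Least empirical risk procedures in statistical inference*, Appl. Math. (Warsaw) 22, 55–67.

M. I. Parzen, L. J. Wei and Z. Ying (1994), *A resampling method based on pivotal estimating functions*, Biometrika 81, 341–350.

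D. N. Politis and J. P. Romano (1994), *Large sample confidence regions based on subsamples under minimal assumptions*, Ann. Statist. 22, 2031–2050.

K. Takatsu and A. K. Kuchibhotla (2025), *Honest inference for stochastic optimization*, arXiv:2501.07772.
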